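# THE KUHN-TUCKER THEOREM UNDER SLATER'S CONDITION: A PROOF BY RAISING THE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Lagrange's method replaces a constrained maximum by a problem in which each restriction carries a price. For the maximization of $f(x)$ subject to $x \geqq 0$ and $g(x) \geqq 0$, it leads to the form $\varphi(x,y)=f(x)+y\cdot g(x)$. Kuhn and Tucker [6] related the solutions of concave programs to the saddle-points of this form. Slater [8] and Uzawa [9] showed that every solution belongs to a saddle-point when $f$ and $g$ are concave and $g(x^0)>0$ for some $x^0\geqq 0$.

Uzawa's proof separates two convex sets, which need not be closed, and then excludes a vertical separating hyperplane. The usual variants appeal to a supergradient of the value function or to the alternative of Fan, Glicksberg, and Hoffman [3], and so leave the main step to a separation theorem as well. Elementary penalty proofs such as [4] require differentiability. Basu, Martin, and Ryan [1, Theorem 5.2] avoid both by Fourier-Motzkin elimination for infinite linear systems. The shortest self-contained argument we know is an induction, which we regard as folklore. It settles the case of one restriction on an arbitrary convex domain by comparing ratios, as in Helly's extension step [5], and then removes the restrictions one at a time.

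In the present note all the multipliers are chosen at once. We start from $y=0$ and raise $y$ as far as is possible without letting $\varphi(x,y)$ exceed the optimal value at any *feasible* $x$. A single convex combination then shows that the same bound holds at every $x \geqq 0$. The proof uses only the definition of concavity and the fact that a linear function attains its maximum on a non-empty compact set. It needs no separation theorem, and it dispenses with the induction, the changing domains, and the distinction of cases in the argument just described.[^1]

Section 4 gives this proof of Uzawa's main theorem, with its hypotheses unchanged. Section 5 deduces his modification, in which linear restrictions may vanish on the whole feasible set, provided no variable does so.

## 2. The Two Problems

Let $f(x)$ and $g(x)=\langle g_1(x),\dots,g_m(x)\rangle$ be defined, with finite values, for all non-negative vectors $x=\langle x_1,\dots,x_n\rangle$.[^2]

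MAXIMUM PROBLEM. *Maximize $f(x)$ over the vectors satisfying*

$$x\geqq 0,\qquad g(x)\geqq 0. \tag{1}$$

The vectors satisfying (1) are *feasible*, and the solutions of the problem are *optimum*. The *Lagrangian form* is

$$\varphi(x,y)=f(x)+y\cdot g(x). \tag{2}$$

To cover both theorems together, we fix a set $E$ of indices $k$ such that $g_k$ vanishes at every feasible vector. We call $y$ *admissible* if $y_k\geqq0$ for all $k\notin E$. Until Section 5 the reader may take $E$ empty, so that admissibility means $y\geqq0$.

SADDLE-POINT PROBLEM. *Find $\bar x\geqq0$ and an admissible $\bar y$ such that*

$$\varphi(x,\bar y)\leqq\varphi(\bar x,\bar y)\leqq\varphi(\bar x,y)\quad\text{for all } x\geqq0 \text{ and all admissible } y. \tag{3}$$

Such a pair $(\bar x,\bar y)$ is a *saddle-point*.

## 3. Saddle-Points and Optimality

We begin with the standard reduction of (3) to one inequality. It requires no concavity.

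THEOREM 1. *Let $\bar x\geqq0$ and let $\bar y$ be admissible. Then $(\bar x,\bar y)$ is a saddle-point if, and only if, $\bar x$ is feasible and*

$$\varphi(x,\bar y)\leqq f(\bar x)\qquad\text{for all } x\geqq0. \tag{4}$$

*In that case $\bar x$ is optimum.*

PROOF. Assume (3). Taking $y=\bar y+e^k$ gives $g_k(\bar x)\geqq0$ for each $k$, and taking $y=0$ gives (4).

Conversely, let $\bar x$ be feasible and assume (4). Since $y\cdot g(x)\geqq0$ whenever $x$ is feasible and $y$ admissible, we have $\varphi(x,\bar y)\leqq f(\bar x)\leqq\varphi(\bar x,y)$ for all $x\geqq0$ and all admissible $y$. At $x=\bar x$, $y=\bar y$ this gives $f(\bar x)=\varphi(\bar x,\bar y)$, and (3) follows. Finally, $f(x)\leqq\varphi(x,\bar y)\leqq f(\bar x)$ for every feasible $x$, q.e.d.

## 4. The Theorem under Slater's Condition

THEOREM 2 (Slater [8], Uzawa [9]). *Let $f$ and $g_1,\dots,g_m$ be concave on $x\geqq0$, and assume that*

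$$g(x^0)>0\quad\text{for some } x^0\geqq0. \tag{5}$$

*Then $\bar x$ is optimum if, and only if, $(\bar x,\bar y)$ is a saddle-point of $\varphi$ in $x\geqq0$, $y\geqq0$ for some $\bar y\geqq 0$.*

PROOF. By Theorem 1, it suffices to find, for an optimum $\bar x$, a vector $\bar y\geqq0$ satisfying (4). The set

$$Y=\{\,y\geqq0\ ;\ \varphi(b,y)\leqq f(\bar x)\ \text{ for all feasible } b\,\}$$

is closed and contains $0$. It is bounded, as we see by taking $b=x^0$. Let $\bar y$ maximize $y_1+\dots+y_m$ on $Y$. The function $h(x)=\varphi(x,\bar y)-f(\bar x)$ is concave, and it is non-positive at feasible vectors.

Fix any $x\geqq0$ and $\varepsilon>0$. For each $k$ we have $\bar y+\varepsilon e^k\notin Y$, so there is a feasible $b^k$ with

$$-\varepsilon g_k(b^k)<h(b^k)\leqq0. \tag{6}$$

In particular $g_k(b^k)>0$. Put

$$t_k=\frac{|g_k(x)|}{g_k(b^k)},\qquad s=1+\sum_k t_k,\qquad z=\frac1s\Big(x+\sum_k t_kb^k\Big).$$

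The vector $z\geqq0$ is feasible, because concavity and $g(b^k)\geqq0$ give, for every $j$,

$$s\,g_j(z)\geqq g_j(x)+t_j\,g_j(b^j)=g_j(x)+|g_j(x)|\geqq0 .$$

Hence, by concavity and (6),

$$0\geqq s\,h(z)\geqq h(x)+\sum_k t_k\,h(b^k)\geqq h(x)-\varepsilon\sum_k|g_k(x)| .$$

Letting $\varepsilon\to0$, we obtain $h(x)\leqq0$, which is (4), q.e.d.

Condition (5) served only to bound $Y$. In Uzawa's counterexample $f(x)=x$, $g(x)=-x^2$, the set $Y$ is the whole half-line and the multiplier can be raised without end.

The only maximality used was that no single coordinate of $\bar y$ can be raised within $Y$. Even the appeal to compactness can therefore be avoided, by raising the coordinates in turn:

$$\bar y_k=\inf\left\{\frac{f(\bar x)-f(b)-\sum_{j<k}\bar y_j\,g_j(b)}{g_k(b)}\ ;\ b \text{ feasible},\ g_k(b)>0\right\}.$$

Each step stays in $Y$. Raising later coordinates makes no new room for earlier ones, since $g\geqq0$ at feasible vectors. Under the hypotheses of Theorem 2, this formula thus gives a multiplier from the values of $f$ and $g$ on the feasible set alone.

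## 5. Linear Restrictions That Hold with Equality

Condition (5) fails when some $g_k$ vanishes at every feasible vector. Let I be the set of all such indices $k$, and II the set of the remaining ones. Following [9], we assume:

(7) *For $k\in\mathrm I$, the function $g_k$ is linear (a constant term being allowed).*

(8) *For each $i$, some feasible vector has a positive $i$-th component.*

We now take $E=\mathrm I$. No second construction of multipliers is needed, because each equation $g_k=0$ can be either discarded or weakened to a one-sided restriction.

THEOREM 3 (Uzawa [9]). *Let $f$ and $g_1,\dots,g_m$ be concave on $x\geqq0$, and assume (7) and (8). Then $\bar x$ is optimum if, and only if, there is a vector $\bar y$ such that $(\bar x,\bar y)$ is a saddle-point of $\varphi$ in $x\geqq0$ and $y_k\geqq0$ $(k\in\mathrm{II})$.*

PROOF. Sufficiency is contained in Theorem 1. Let $\bar x$ be optimum. The feasible vectors are the solutions $x\geqq0$ of the system

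$$g_k(x)=0\quad(k\in\mathrm I),\qquad g_k(x)\geqq0\quad(k\in\mathrm{II}).$$

This system has two properties:

(9) *$\bar x$ is a solution, and it maximizes $f$ among the solutions $x\geqq0$.*

(10) *Some $w>0$ satisfies all the equations, and satisfies all the inequalities strictly.*

For (10), take the average of the vectors provided by (8) and, for each $k\in\mathrm{II}$, a feasible vector at which $g_k>0$.

We remove the equations one at a time, preserving (9) and (10). Let $g_k=0$ be an equation of the current system. Let $D$ be the set of $x\geqq0$ that satisfy all its other restrictions and have $f(x)>f(\bar x)$. If $D$ is empty, we discard the equation, and both properties persist.

Otherwise, $D$ is convex and, by (9), contains no zero of the linear function $g_k$. Thus one of $g_k$ and $-g_k$, call it $p$, is negative throughout $D$. Replacing the equation by $p(x)\geqq0$ preserves (9). To restore (10), choose $a\in D$ and put $w_t=w+t(w-a)$. Fix $\tau>0$ with $w_\tau>0$. For $0<t<\tau$, the vector $w_t$ is positive and satisfies the remaining equations, and $p(w_t)=-t\,p(a)>0$. For each earlier inequality $q(x)\geqq0$, concavity gives

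$$q(w_t)\geqq\Big(1-\frac t\tau\Big)q(w)+\frac t\tau\,q(w_\tau),$$

and the right side is positive for small $t$. So (10) holds with such a $w_t$ in place of $w$.

When no equations remain, we have a concave maximum problem that satisfies (5) and has $\bar x$ as an optimum. Its restrictions are $g_k\geqq0$ for $k\in\mathrm{II}$ and at most one of $\pm g_k\geqq0$ for each $k\in\mathrm I$. Theorems 2 and 1 supply non-negative multipliers satisfying (4) for this problem. (If no restriction is left, this is just (9).) Absorb the signs into these multipliers, and put $\bar y_k=0$ for the discarded equations. The resulting $\bar y$ is admissible and satisfies (4) for the original problem, so $(\bar x,\bar y)$ is a saddle-point by Theorem 1, q.e.d.

## REFERENCES

[1] A. Basu, K. Martin, and C. T. Ryan, "Projection: A Unified Approach to Semi-Infinite Linear Programs and Duality in Convex Programming," arXiv:1304.3030.

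[2] J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*. New York: Gordon and Breach, 1970, pp. 69-87.

[3] K. Fan, I. Glicksberg, and A. J. Hoffman, "Systems of Inequalities Involving Convex Functions," *Proceedings of the American Mathematical Society*, 8 (1957), pp. 617-22.

[4] G. Haeser and D. Oliveira dos Santos, "A Simple Proof of Existence of Lagrange Multipliers," arXiv:2402.05335.

[5] E. Helly, "Über lineare Funktionaloperationen," *Sitzungsberichte der Kaiserlichen Akademie der Wissenschaften in Wien*, 121 (1912), pp. 265-97.

[6] H. W. Kuhn and A. W. Tucker, "Nonlinear Programming," in J. Neyman (ed.), *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*. Berkeley and Los Angeles: University of California Press, 1951, pp. 481-92.

[7] S. Simons, *From Hahn-Banach to Monotonicity*, 2nd ed., Lecture Notes in Mathematics 1693. Springer, 2008.

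[8] M. Slater, "Lagrange Multipliers Revisited: A Contribution to Non-Linear Programming," Cowles Commission Discussion Paper, Math. 403, November 1950.

[9] H. Uzawa, "The Kuhn-Tucker Theorem in Concave Programming," in K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford: Stanford University Press, 1958, pp. 32-37. Reprinted in G. Giorgi and T. H. Kjeldsen (eds.), *Traces and Emergence of Nonlinear Programming*. Basel: Springer, 2014.

[^1]: The theorems are classical, and only the proof is offered as a contribution. For one restriction it is essentially Helly's comparison of ratios. The idea that an extremal element satisfies more than was asked of it is familiar from the proof of the Hahn-Banach theorem by minimal sublinear functionals (see Simons [7]). Raising coordinates in turn recalls Edmonds's greedy algorithm [2]. We have not met elsewhere the choice of a maximal vector tested on the feasible set alone, with all the restrictions then repaired in one step. No result from the works cited is used below.

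[^2]: Vector inequalities are componentwise, and $x>u$ means $x_i>u_i$ for every $i$. The dot denotes the inner product, and $e^k$ is the $k$-th unit vector. Neither continuity nor differentiability is assumed.
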